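# Nonexpansive Stochastic Deep Networks Are Not Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that process probability measures should be both expressive and stable under perturbations of their input. De Bie, Peyré and Cuturi proved these two properties separately for stacks of pairwise interaction blocks. We ask whether they hold together: is every functional that is 1-Lipschitz for the Wasserstein distance $W_1$ a uniform limit of networks whose layers are all 1-Lipschitz? For networks on vectors, the answer is known to be yes. We show that for measures in the plane it is no, whatever the depth, the widths and the interaction functions. The proof combines (i) an exact formula for the Lipschitz constant of a block; (ii) a depth-independent bound on how much particles can interact; (iii) a planar transport problem whose dual potential computes an inner product. In contrast, a single block of high interaction order is both universal and 1-Lipschitz. We also determine the sharp growth of the usual Lipschitz certificate as the accuracy improves.

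## 1 Introduction

Point clouds, particle systems and collections of tokens are naturally described by probability measures. The stochastic deep networks of de Bie, Peyré and Cuturi (2018) process such data by letting each point move according to its average interaction with the others. Their analysis gives two guarantees. These networks approximate every continuous functional, and each block is Lipschitz for $W_1$, so that robustness can be certified one layer at a time.

Our goal is to decide whether these guarantees are compatible. Given a 1-Lipschitz target, one would like approximating networks whose layerwise certificate is also 1, or tends to 1. We allow arbitrary interaction functions, unlimited width and depth, and the best Lipschitz constant for each layer. An obstruction remains, and it comes from the geometry of optimal transport.

### 1.1 Previous works

**Universality over measures.** Furuya, de Hoop and Peyré (2024) proved universality of transformers acting on measures. Lavenant and Savaré (2026) showed that Wasserstein-Lipschitz maps which do not split atoms have continuous transport representations, and can thus be approximated by transformers. Neither result controls the constants of the layers. The closest work is by Furuya, Murari and Schönlieb (2026), who approximate in-context maps that are 1-Lipschitz in the query and $C$-Lipschitz in the context for $W_1$. They impose the constant $C$ by intersecting their networks with the target class, so it is not certified layer by layer. The lower bounds of Wagstaff et al. (2022) and Syed, Nambiar and Siegel (2026) concern limited latent dimension.

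**Certified networks on vectors.** Anil, Lucas and Grosse (2019) studied universality under layerwise norm constraints. Goujon (2026) proved that ReLU networks with weights of spectral norm at most one are dense in the Euclidean 1-Lipschitz maps; see also Murari, Furuya and Schönlieb (2026). Negative results, such as those of Huster, Chiang and Chadha (2018), concern particular activations and norms. They disappear when a layer may be any 1-Lipschitz map, a freedom that we grant.

**Tools.** We use the small discrepancy of the inner product (Chor and Goldreich, 1988), the dyadic bound for triangular truncation (Kwapień and Pełczyński, 1970), and the interpolation proof of the Slepian and Sudakov–Fernique inequalities. Tracking a computation with submodular set functions is an idea from circuit complexity (Razborov, 1992; Robere and Zuiddam, 2021).

### 1.2 Contributions

Our first contribution is the exact $W_1$-Lipschitz constant of an elementary block. It implies that whatever distance two particles transmit to the others is lost from their own separation.

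Our second and main contribution is Theorem 1: noise-free networks with layerwise certificate close to 1 stay a fixed distance away from an explicit 1-Lipschitz functional. With Theorem 2, this separates stacks of pairwise blocks from blocks of high order. The original paper left the comparison of these two routes to universality open.

Our last contribution is quantitative. In dimension $q$ and at accuracy $\varepsilon$, the certificate computed from the Lipschitz constants of the kernels has worst-case order $\varepsilon^{-q/2}$, at any depth and width.

### 1.3 Notations

Norms are Euclidean and measures are compactly supported. We write $\mathcal M_+^1(\mathcal X)$ for the probability measures on $\mathcal X$, and identify a random vector with its law. Recall that
$$W_1(\alpha,\beta)=\min_\pi\int|x-y|\,d\pi(x,y)=\max_{\mathrm{Lip}(u)\le1}\int u\,d(\alpha-\beta),$$
where $\pi$ ranges over couplings of $\alpha$ and $\beta$. We set $\mathrm{dir}(v)=v/|v|$ and $\mathrm{dir}(0)=0$. *Nonexpansive* means 1-Lipschitz.

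## 2 Certified Architectures

### 2.1 Elementary Blocks

We use the three layers of de Bie, Peyré and Cuturi.

**Definition 1 (Layers).** The *elementary block* of a continuous kernel $f:\mathbb R^q\times\mathbb R^q\to\mathbb R^r$ is
$$T_f(X)=\mathbb E_{X'}f(X,X'),$$
where $X'$ is an independent copy of $X$. The *self-tensorization* $X\mapsto X^{\otimes m}$, $m\ge2$, concatenates $m$ independent copies. A *noise layer* $X\mapsto(X,U)$ concatenates an independent uniform vector.

A *network* $\mathcal N$ is a finite composition of layers, in arbitrary dimensions. Its last layer is a block whose kernel is real valued and depends only on its second argument, so that $\mathcal N(\alpha)$ is a number.

### 2.2 Layerwise Certificates

**Definition 2 (Certificate).** The *certificate* of a network is $L(\mathcal N)=\prod_tK_t$, where $K_t$ is the smallest $W_1$-Lipschitz constant of its $t$-th layer, assumed finite.

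No bound obtained by multiplying layer constants can be smaller.

**Remark 1 (Tensorization and noise).** A noise layer has constant 1. The $m$-fold tensorization has constant exactly $m$. Product couplings give the upper bound, and comparing $\delta_z$ with $(1-s)\delta_z+s\delta_x$ as $s\to0$ gives the lower bound.

**Remark 2 (Normalization).** If some $K_t$ vanishes, the network is constant. Otherwise, divide the state after layer $t$ by $K_1\cdots K_t$. This realizes $\mathcal N/L(\mathcal N)$ with nonexpansive layers. Blocks remain blocks, noise is rescaled, and tensorizations become $X\mapsto X^{\otimes m}/m$.

## 3 Theoretical Analysis

### 3.1 Regularity of Building Blocks

**Exact constant.** The following formula is proved in Appendix B.

**Proposition 1 (Lipschitz constant of a block).** *The smallest $W_1$-Lipschitz constant of $T_f$ is*
$$K(f)=\sup_{x\ne y,\ z}\frac{|f(x,z)-f(y,z)|+|f(z,x)-f(z,y)|}{|x-y|}.\tag{1}$$

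In particular $K(f)\le\mathrm{Lip}_1(f)+\mathrm{Lip}_2(f)$, where $\mathrm{Lip}_i$ is the Lipschitz constant in the $i$-th argument. This removes the dimensional factor $r$ from the original estimate.

When $K(f)\le1$, changing one variable at a time gives
$$|f(x,x')-f(y,y')|+|f(x',x)-f(y',y)|\le|x-y|+|x'-y'|.\tag{2}$$
Hence $z\mapsto f(z,z)$ is nonexpansive.

**Interaction budget.** Feed $\alpha$ to blocks $T_{f_1},\dots,T_{f_T}$. Let $\alpha_t$ be the law after $t$ blocks. The position of a particle starting at $x$ is given by $G_0(x)=x$ and $G_t(x)=\int f_t(G_{t-1}(x),z)\,d\alpha_{t-1}(z)$.

**Proposition 2 (Finite budget).** *If all blocks are nonexpansive, then for all $x,y$,*
$$|G_T(x)-G_T(y)|+\sum_{t=1}^T\int\big|f_t(z,G_{t-1}(x))-f_t(z,G_{t-1}(y))\big|\,d\alpha_{t-1}(z)\le|x-y|.$$

*Proof.* Apply (1) to $G_{t-1}(x),G_{t-1}(y),z$, integrate in $z$, and sum over $t$. ∎

### 3.2 Approximation Theorems

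**Non-universality of elementary blocks.**

**Theorem 1.** *Let $q\ge2$. There exist $c>0$ and a 1-Lipschitz functional $\mathcal F$ on $(\mathcal M_+^1([0,1]^q),W_1)$ such that every network made of elementary blocks and self-tensorizations satisfies*
$$L(\mathcal N)\le1+c\quad\Longrightarrow\quad\sup_\alpha|\mathcal N(\alpha)-\mathcal F(\alpha)|\ge c.$$

The idea is that a network preserving the distance between two inputs writes their Kantorovich potential as a sum of increments, one per layer. Each increment depends on the two inputs in a simple way, and Proposition 2 bounds their total size. We choose inputs whose potential is too complex for such a decomposition. The main difficulty is that different inputs may spend their budgets at different depths.

We need three lemmas, proved in Appendices A and C. Fix $k\ge3$. From now on, $\mathbb E$ averages over independent uniform $a,b,b'\in\{0,1\}^k$, unless stated otherwise. Set
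$$\chi(a,b)=(-1)^{a\cdot b}\ \text{ for }a\ne0,\qquad\chi(0,b)=0,\qquad\theta=2^{-k/4}.$$

**Lemma 1 (A planar transport problem).** *There are a set $P$ of $O(k^2)$ points in a square of side $2k+2$, points $o,o'\in P$, probability measures $\alpha_a,\beta_b$ on $P$, and optimal couplings $\pi_{ab}$ with the following properties, where $w=1/(3|P|)$.*

*(a) $W_1(\alpha_a,\beta_b)=d$, where $d\in(0,1]$ does not depend on $(a,b)$.*

*(b) All diagonal entries and all nonzero entries of $\pi_{ab}$ are at least $w$. Each entry $\pi_{ab}(p,p')$ is a function of $a$ alone or of $b$ alone.*

*(c) For each $(a,b)$ there is a chain $o=v_0,m_1,v_1,\dots,m_J,v_J=o'$ with $J\le6k$, such that $\pi_{ab}$ charges every $(v_{j-1},m_j)$ and $(v_j,m_j)$, and*
$$\sum_{j=1}^J\big(|v_{j-1}-m_j|-|v_j-m_j|\big)=\tfrac14\big(1-(-1)^{a\cdot b}\big).$$

For a real matrix $M(a,b)$, define the seminorm
$$\|M\|_\chi=\sup\big\{|\mathbb E[\chi M\,\xi(a)\eta(b)]|:\ \mathbb E\xi^2\le1,\ \mathbb E\eta^2\le1\big\}.$$
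It does not increase when $M$ is multiplied by a function of $a$ alone, or of $b$ alone, bounded by 1.

**Lemma 2 (Directions).** *Let $x_a,y_b,r_a$ be vectors of any dimension with $|r_a|\le1$. Then*
$$\big\|\langle r_a,\mathrm{dir}(x_a-y_b)\rangle\big\|_\chi\le3(k+1)2^{-k/2}.$$
*The same holds with $r_b$ in place of $r_a$.*

**Lemma 3 (A one-sided energy).** *There is a real function $\Theta$ of configurations $((x_a),(y_b))$, in Euclidean spaces of all dimensions, with the following properties.*

*(a) $\Theta=0$ when all the $y_b$ coincide.*

*(b) If each $x_a$ moves by $r_a$, the changes of $\Theta$ and of $\mathbb E[\chi\,|x_a-y_b|]$ differ by at most $4\theta\,\mathbb E|r_a|$.*

*(c) If each $y_b$ moves by $r_b$, then $\Theta$ changes by at most $8\theta\,\mathbb E|r_b|$.*

*(d) If one nonexpansive map is applied to all the points, then $\Theta$ changes by at most the decrease of $\mathbb E|x_a-y_b|+2\theta\,\mathbb E|y_b-y_{b'}|$.*

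*Proof (of Theorem 1).* We show that for a suitable $k$ there is $c_0>0$ such that every network under consideration satisfies
$$\mathbb E|\mathcal N(\alpha_a)-\mathcal N(\beta_b)|\le(1-c_0)\,d\,L(\mathcal N).\tag{3}$$
By Remark 2, assume that every layer has constant 1. Until step (v), assume also that all layers are blocks. The symbol $\lesssim$ hides a factor $Ck^C$ with $C$ absolute.

Consider one block, with kernel $f$; we omit its index $t$ when possible. For the input $\alpha_a$, let $x_p$ and $x_p^+$ be the positions, before and after this block, of the particle that started at $p\in P$. Define $y_p,y_p^+$ in the same way for $\beta_b$. Put
$$A(a)=\max_{p,p',p''}|f(x_p,x_{p'})-f(x_p,x_{p''})|,$$
and define $B(b)$ likewise from the $y_p$. Every atom has mass at least $w$, so Proposition 2 gives
$$\sum_tA_t(a)\le V,\qquad\sum_tB_t(b)\le V,\qquad V:=|P|^2\,\mathrm{diam}(P)/w\lesssim1.\tag{4}$$

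**(i) Decomposing the potential.** Write $\pi=\pi_{ab}$ and
$$\ell(p,p')=|x_p-y_{p'}|,\qquad\ell^+(p,p')=|x_p^+-y_{p'}^+|,\qquad D=\int(\ell-\ell^+)\,d\pi.$$
The total loss of distance is
$$\Delta:=\sum_t\mathbb ED_t=d-\mathbb E|\mathcal N(\alpha_a)-\mathcal N(\beta_b)|.$$
With $n(s,s')=\mathrm{dir}(x_s^+-y_{s'}^+)$, define
$$\varphi(p)=\int\langle n(s,s'),f(x_s,x_p)-x_s^+\rangle\,d\pi(s,s'),$$
$$\psi(p')=\int\langle n(s,s'),f(y_{s'},y_{p'})-y_{s'}^+\rangle\,d\pi(s,s').$$
Then $\int\varphi\,d\alpha_a=\int\psi\,d\beta_b=0$. By (2),
$$|f(x_p,x_s)-f(y_{p'},y_{s'})|+|f(x_s,x_p)-f(y_{s'},y_{p'})|\le\ell(p,p')+\ell(s,s').\tag{5}$$
Integrate against $\pi(s,s')$. The first term gives at least $\ell^+(p,p')$. Projecting on $n(s,s')$ shows that the second gives at least $\varphi(p)-\psi(p')+\int\ell^+d\pi$. Hence
$$\ell(p,p')-\ell^+(p,p')-\varphi(p)+\psi(p')+D\ge0.$$
The left side has $\pi$-integral $2D$. Thus $D\ge0$, and on the support of $\pi$,
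$$|\ell(p,p')-\ell^+(p,p')-\varphi(p)+\psi(p')|\le2D/w.\tag{6}$$

Take the alternating sum of (6) along the chain of Lemma 1(c), and sum over the blocks. The $\psi$ terms cancel and the $\varphi$ terms telescope. After the last block $\ell$ is constant, so its alternating sum vanishes. We obtain
$$\Big|\tfrac14\big(1-(-1)^{a\cdot b}\big)-\sum_t\big(\varphi_t(o)-\varphi_t(o')\big)\Big|\le\frac{24k}w\sum_tD_t.$$
Multiply by $\chi$ and average. The first term contributes $-(1-2^{-k})/4$, so
$$\frac18\le\Big|\sum_t\mathbb E\big[\chi\,(\varphi_t(o)-\varphi_t(o'))\big]\Big|+\frac{24k}w\Delta.\tag{7}$$

**(ii) Splitting a block into three moves.** Fix $p\in\{o,o'\}$ and let $g(z)=f(z,z)$. We pass from $(x_p,y_p)$ to $(x_p^+,y_p^+)$ through
$$(x_p,y_p)\to(g(x_p),g(y_p))\to(x_p^+,g(y_p))\to(x_p^+,y_p^+).$$
The first move applies a nonexpansive map that does not depend on $(a,b)$. The second has length at most $A(a)$, and the third at most $B(b)$. Denote the three changes in the distance between the two points by $-\kappa$, $H$ and $H'$.

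The gap in (5) is nonnegative, and its integral against $\pi\otimes\pi$ is at most $2D$. When both pairs equal $(p,p)$, the gap is $2\kappa$. Therefore
$$0\le\kappa\le D/w^2.\tag{8}$$
Set $R=\varphi(p)+H$ and $R'=\psi(p)-H'$. Applying (6) at $(p,p)$ and using (8) gives
$$|R-R'|\le3D/w^2.\tag{9}$$

**(iii) Bounding $R$.** With $r=x_p^+-g(x_p)$, one has
$$H=\int_0^1\langle r,\mathrm{dir}(g(x_p)+\tau r-g(y_p))\rangle\,d\tau.$$
The vector $r$ and the vectors $f(x_s,x_p)-x_s^+$ depend only on $a$ and have norm at most $A(a)$. Lemmas 1(b) and 2 thus give $R=A(a)M(a,b)$ with $\|M\|_\chi\lesssim2^{-k/2}$. In the same way, $R'=B(b)M'(a,b)$ with $\|M'\|_\chi\lesssim2^{-k/2}$. With the convention $0/0=0$,
$$R=\frac{AB}{A+B}(M+M')+\frac A{A+B}(R-R').$$
The weight in the first term factorizes:
$$\frac{AB}{A+B}=\int_0^\infty Ae^{-\tau A}\,Be^{-\tau B}\,d\tau,\qquad\int_0^\infty A^2e^{-2\tau A}\,d\tau=\frac A2.$$
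By the definition of $\|\cdot\|_\chi$ and (9),
$$|\mathbb E[\chi R]|\le\tfrac14\|M+M'\|_\chi(\mathbb EA+\mathbb EB)+3\,\mathbb ED/w^2.$$
Summing with (4) yields
$$\sum_t|\mathbb E[\chi R_t]|\lesssim2^{-k/2}+\Delta.\tag{10}$$

**(iv) Bounding $H$.** Follow $\Theta$ along all the moves of step (ii), for the configuration formed by the positions of particle $p$ under all inputs $\alpha_a$ and $\beta_b$. Initially these points coincide, so $\Theta=0$.

Let $Q$ be the average distance between the positions for $\beta_b$ and $\beta_{b'}$. It starts at zero, and by (4) its total increase is at most $2V$. Its final value and its total decrease are therefore at most $2V$. Moving all $y$-points onto one of them, Lemma 3(a,c) shows that the final value of $\Theta$ satisfies $|\Theta|\le8\theta Q\le16\theta V$.

By Lemma 3(d) and (8), the first moves change $\Theta$ by at most $\Delta/w^2+4\theta V$ in total. The third moves change it by at most $8\theta V$. The second moves change it by $\sum_t\mathbb E[\chi H_t]$, up to $4\theta V$. Hence
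$$\Big|\sum_t\mathbb E[\chi H_t]\Big|\le32\theta V+\Delta/w^2.\tag{11}$$

Since $\varphi(p)=R-H$, inserting (10) and (11) into (7) gives
$$1\le Ck^C(2^{-k/4}+\Delta).$$
Fix $k$ such that $Ck^C2^{-k/4}\le1/2$. Then $\Delta\ge1/(2Ck^C)$, which proves (3) for stacks of blocks.

**(v) Tensorization and conclusion.** Suppose the network contains a tensorization, and let $\ell$ denote the distances just before the first one. By step (i), $\int\ell\,d\pi\le d$. For $z\in\mathbb R^m$, the triangle inequality gives $(m-1)|z|\le\sum_{i<j}|(z_i,z_j)|$. After this normalized layer, the product coupling therefore costs at most
$$\frac12\iint\sqrt{\ell(e)^2+\ell(e')^2}\,d\pi(e)\,d\pi(e')\le\int\ell\,d\pi-(1-2^{-1/2})\sum_e\pi(e)^2\ell(e)\le(1-w/4)d.$$
The remaining layers are nonexpansive, so (3) holds in this case too.

Finally, rescale $P$ into $[0,1]^2\times\{0\}^{q-2}$. Inequality (3) persists with the rescaled $d\le1$. The functional
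$$\mathcal F(\alpha)=\min_bW_1(\alpha,\beta_b)$$
is 1-Lipschitz, equals $d$ at every $\alpha_a$, and vanishes at every $\beta_b$. Put $c=c_0d/4$. If $L(\mathcal N)\le1+c$ and $\mathcal N$ has uniform error $\varepsilon$, then (3) gives $d-2\varepsilon\le(1-c_0)(1+c)d$. Thus $\varepsilon\ge c$. ∎

**Universality of high-order blocks.** The conclusion changes if a tensorization and the following block are certified together, as one block of order $m$. The construction is Bernstein's classical one.

**Theorem 2.** *Let $\mathcal F$ be 1-Lipschitz on $\mathcal M_+^1([0,1]^q)$. The functionals*
$$\mathcal F_m(\alpha)=\int\mathcal F\Big(\frac1m\sum_{i=1}^m\delta_{x_i}\Big)\,d\alpha^{\otimes m}(x)$$
*are 1-Lipschitz and converge uniformly to $\mathcal F$. Hence, for $q\ge2$, some nonexpansive block of finite order is not a uniform limit of stacks of nonexpansive pairwise blocks.*

*Proof.* Drawing $m$ independent pairs from an optimal coupling gives the Lipschitz bound. Partition the cube into $h^{-q}$ cells of side $h$. The empirical cell masses have expected $\ell^1$ error at most $\sqrt{h^{-q}/m}$, so $|\mathcal F_m-\mathcal F|\le\sqrt q\,(h+\sqrt{h^{-q}/m})$. The last claim follows from Theorem 1. ∎

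**Growth of the certificate.** For a stack of blocks, the certificate that is easiest to compute is
$$\bar L(\mathcal N)=\prod_t\big(\mathrm{Lip}_1(f_t)+\mathrm{Lip}_2(f_t)\big)\ge L(\mathcal N).$$
The next theorem, proved in Appendix D, gives its worst-case order. It also gives the order of $L$ at bounded depth.

**Theorem 3.** *Let $q\ge1$, let $0<\varepsilon\le1/64$, and let $\lambda$ be the uniform measure on $[0,1]^q$. Any stack of $T$ blocks approximating $W_1(\cdot,\lambda)$ within $\varepsilon$ on $\mathcal M_+^1([0,1]^q)$ satisfies*
$$\bar L(\mathcal N)\ge c_q\,\varepsilon^{-q/2}\qquad\text{and}\qquad\sqrt T\,L(\mathcal N)\ge c_q\,\varepsilon^{-q/2}.$$
*Conversely, every 1-Lipschitz functional is approximated within $\varepsilon$ by two blocks with $\bar L(\mathcal N)\le C_q\,\varepsilon^{-q/2}$.*

## 4 Applications

### 4.1 Certified Classification

A score $\mathcal N$ certifies the sign of $\mathcal N(\alpha)$ up to radius $|\mathcal N(\alpha)|/L(\mathcal N)$. For the two classes $\{\alpha_a\}$ and $\{\beta_b\}$, the score $\mathcal F-d/2$ is correct up to radius $d/2$ around every input. By (3), any noise-free network that classifies them correctly certifies at most $(1-c_0)d/2$ on some input. Theorem 2 recovers radii arbitrarily close to $d/2$ with one high-order block.

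### 4.2 Networks with Noise

Noise splits atoms, which invalidates (4). A depth bound survives; its proof is in Appendix E.

**Proposition 3 (Depth with noise).** *Let $q\ge2$. There is $c>0$ such that, for every small $\varepsilon$, some 1-Lipschitz functional on $\mathcal M_+^1([0,1]^q)$ has the following property. Every network of nonexpansive blocks and noise layers approximating it within $\varepsilon$ has at least $\exp(\varepsilon^{-c})$ blocks, whatever its widths.*

## Conclusion

For noise-free pairwise networks on measures, universality and sharp layerwise certification in $W_1$ are incompatible. Raising the interaction order reconciles them, while depth and width do not. The constant in Theorem 1 is very small, and we have not determined whether some larger fixed certificate permits universality at unbounded depth. The case $q=1$, and the possibility of universality with noise, also remain open.

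## References

- Anil, C., Lucas, J., Grosse, R. (2019). Sorting out Lipschitz function approximation. *ICML*.
- Chor, B., Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17.
- de Bie, G., Peyré, G., Cuturi, M. (2018). Stochastic deep networks. arXiv:1811.07429.
- Furuya, T., de Hoop, M., Peyré, G. (2024). Transformers are universal in-context learners. arXiv:2408.01367.
- Furuya, T., Murari, D., Schönlieb, C.-B. (2026). Approximation theory for Lipschitz continuous transformers. arXiv:2602.15503.
- Goujon, A. (2026). Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.
- Huster, T., Chiang, C.-Y. J., Chadha, R. (2018). Limitations of the Lipschitz constant as a defense against adversarial examples. *ECML PKDD Workshops*.
- Kwapień, S., Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
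- Lavenant, H., Savaré, G. (2026). Continuous transformations of probability measures and their transport representations. arXiv:2604.16653.
- Murari, D., Furuya, T., Schönlieb, C.-B. (2026). Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
- Razborov, A. (1992). On submodular complexity measures. In *Boolean Function Complexity*.
- Robere, R., Zuiddam, J. (2021). Amortized circuit complexity, formal complexity measures, and catalytic algorithms. *FOCS*.
- Syed, A., Nambiar, A., Siegel, J. (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
- Wagstaff, E., Fuchs, F., Engelcke, M., Osborne, M., Posner, I. (2022). Universal approximation of functions on sets. *JMLR* 23.

# Supplementary

## A Useful Results

Let $\Gamma$ be a centered isotropic Gaussian vector, scaled so that $\mathbb E_\Gamma|\langle\Gamma,v\rangle|=|v|$. Then
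$$\mathbb E_\Gamma\langle\Gamma,v\rangle^2\le2|v|^2,\qquad\mathbb E_\Gamma[\Gamma\,\mathrm{sign}\langle\Gamma,v\rangle]=\mathrm{dir}(v).$$

### Directions

*Proof (of Lemma 2).* The nonzero rows of $\chi$ are orthonormal, so Bessel's inequality gives $\|1\|_\chi\le2^{-k/2}$. By Cauchy–Schwarz, the same bound holds for the indicator of a union of rectangles with disjoint row sets and disjoint column sets.

Given reals $s_a,t_b$, replace them by their ranks in their common ordering, with equal ranks for ties. These ranks have $k+1$ binary digits, and
$$\mathrm{sign}(s_a-t_b)=\sum_{j=1}^{k+1}\mathbf 1[\text{the first }j-1\text{ digits agree}]\,\big(s_a^{(j)}-t_b^{(j)}\big).$$
Each indicator has the form just described. Thus $\|\mathrm{sign}(s_a-t_b)\|_\chi\le2(k+1)2^{-k/2}$. Now write
$$\langle r_a,\mathrm{dir}(x_a-y_b)\rangle=\mathbb E_\Gamma\big[\langle\Gamma,r_a\rangle\,\mathrm{sign}(\langle\Gamma,x_a\rangle-\langle\Gamma,y_b\rangle)\big].$$
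For fixed $\Gamma$, apply the previous bound with $\xi(a)\langle\Gamma,r_a\rangle$ in place of $\xi(a)$. Its $L^2$ norm has $\Gamma$-average at most $\sqrt2$, and $2\sqrt2\le3$. The case of $r_b$ is identical. ∎

### Gaussian extensions of set functions

Let $h$ be a function on the subsets of a finite set $I$, with $h(\emptyset)=h(I)=0$. For $\xi\in\mathbb R^I$ and a configuration $Z=(z_i)_{i\in I}$, put
$$\hat h(\xi)=\int_{\mathbb R}h(\{i:\xi_i>\tau\})\,d\tau,\qquad[h](Z)=\mathbb E_\Gamma\,\hat h\big((\langle\Gamma,z_i\rangle)_i\big).$$
This construction is linear in $h$ and has three properties.

**(G1)** If $h(S)=|\mathbf 1_S(i)-\mathbf 1_S(j)|$, then $[h](Z)=|z_i-z_j|$.

**(G2)** If toggling $i$ changes $h$ by at most $\eta$, then moving $z_i$ by $r$ changes $[h]$ by at most $\eta|r|$.

**(G3)** If $h$ is submodular, meaning that its mixed second differences are nonpositive, then $[h]$ does not increase under nonexpansive maps.

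The first two follow from the definition. For (G3), note that $\hat h$ is Lipschitz, submodular on $\mathbb R^I$, and invariant under adding a constant to all coordinates. Its convolution $F$ with a small Gaussian therefore satisfies $\partial_{ij}F\le0$ for $i\ne j$, and $\sum_j\partial_{ij}F=0$.

Let $Z'$ be a nonexpansive image of $Z$, and let $\xi,\xi'$ be independent Gaussian vectors associated with $Z,Z'$. For $\xi^s=\sqrt s\,\xi+\sqrt{1-s}\,\xi'$, Gaussian integration by parts gives
$$\frac d{ds}\mathbb EF(\xi^s)=-\frac14\sum_{i\ne j}\big(\mathbb E(\xi_i-\xi_j)^2-\mathbb E(\xi_i'-\xi_j')^2\big)\,\mathbb E\,\partial_{ij}F(\xi^s)\ge0.$$
Integrating in $s$ and removing the smoothing proves (G3).

*Proof (of Lemma 3).* Let $n=2^k$, so that $\theta^4=1/n$ and $2/n\le\theta/2$. Define $\zeta$ by
$$\zeta(0)=0,\qquad\zeta'(s)=\min\{1,(|s|/\theta-1)_+\}.$$
Then $\zeta$ vanishes on $[-\theta,\theta]$, $|s-\zeta(s)|\le2\theta$, $|\zeta'|\le1$, and $\zeta'$ is $1/\theta$-Lipschitz.

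Let $I$ be the disjoint union of the indices $a$ and the indices $b$. Write its subsets as pairs $(S,S')$, and set
$$\rho_a=\mathbb E_b[\chi(a,b)\mathbf 1_{S'}(b)],\qquad h(S,S')=-2\,\mathbb E_a[\mathbf 1_S(a)\zeta(\rho_a)],\qquad\Theta=[h].$$

(a) The rows of $\chi$ have mean zero. Hence $h=0$ whenever $S'$ is empty or full.

(b) By (G1), $\mathbb E[\chi|x_a-y_b|]=[e]$, where
$$e(S,S')=\mathbb E\big[\chi\,|\mathbf 1_S(a)-\mathbf 1_{S'}(b)|\big]=\mathbb E_a\rho_a-2\,\mathbb E_a[\mathbf 1_S(a)\rho_a].$$
Toggling one $a$ changes $e-h$ by at most $4\theta/n$. Apply (G2).

(c) Bessel's inequality gives $\sum_a\rho_a^2\le1$, so at most $4/\theta^2$ indices satisfy $|\rho_a|>\theta/2$. Toggling one $b$ changes each $\rho_a$ by at most $1/n$. When one or two $b$'s are toggled, only those indices can therefore contribute to $h$. One toggle changes $h$ by at most $8/(\theta^2n^2)\le8\theta/n$. Apply (G2).

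(d) The mixed second differences of $h$ vanish for a pair $(a,a')$. They are at most $2/n^2$ in absolute value for a pair $(a,b)$. For a pair $(b,b')$, the preceding count bounds them by
$$\frac2n\cdot\frac4{\theta^2}\cdot\frac1{\theta n^2}=\frac{8\theta}{n^2}.$$
The corresponding differences of
$$h_0=\mathbb E|\mathbf 1_S(a)-\mathbf 1_{S'}(b)|+2\theta\,\mathbb E|\mathbf 1_{S'}(b)-\mathbf 1_{S'}(b')|$$
are exactly $0$, $-2/n^2$ and $-8\theta/n^2$. Thus $h_0+h$ and $h_0-h$ are both submodular. Conclude with (G3) and (G1). ∎

## B Proof of Proposition 1

Inequality (2) holds in general with its right side multiplied by $K(f)$. Integrating it against two copies of an optimal coupling shows that $T_f$ is $K(f)$-Lipschitz.

Conversely, let $0<s<1/2$. The inputs $(1-s)\delta_z+s\delta_x$ and $(1-s)\delta_z+s\delta_y$ are at distance $s|x-y|$. Each output consists of a heavy atom and a light atom. The heavy atoms are at distance $s|f(z,x)-f(z,y)|$, and both tend to $f(z,z)$ as $s\to0$. The light atoms tend to $f(x,z)$ and $f(y,z)$.

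Any coupling of the outputs matches mass at least $1-2s$ between the heavy atoms. For some $s'\le s$, it matches mass $s-s'$ between the light atoms, and mass $s'$ between each light atom and the opposite heavy atom. By the triangle inequality, its cost is at least
$$s\big(|f(z,x)-f(z,y)|+|f(x,z)-f(y,z)|\big)-O(s^2).$$
Divide by $s|x-y|$ and let $s\to0$. ∎

## C Proof of Lemma 1

**The graph.** The vertex set is $\mathcal V=\{0,\dots,2k\}\times\{-1,\dots,2k+1\}$. For $1\le i\le k$ and $0\le j\le k$, draw the unit edges

1. from $(2i-2,2j)$ to $(2i-2,2j+1)$;
2. from $(2i-2,2j+a_i)$ to $(2i-1,2j+a_i)$;
3. from $(2i-1,2j-b_i)$ to $(2i-1,2j+1-b_i)$;
4. from $(2i-1,2j)$ to $(2i,2j)$.

Add the $2k$ unit edges of the last column between $(2k,0)$ and $(2k,2k)$. Let $E_b$ be the edges of type 3, and $E_a$ all the others. The total number of edges does not depend on $(a,b)$.

For $j<k$, at most four edges join $(2i-2,2j)$ to $(2i,2j+2a_ib_i)$. Thus $o=(0,0)$ is joined to $(2k,2\,a\cdot b)$, and then down the last column to $o'=(2k,0)$, by a path of at most $6k$ edges.

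**The potential.** Let $r_i=\sum_{l>i}a_lb_l$. Label the vertices by elements of $\{0,1\}$:
$$\sigma(2i,y)\equiv\lfloor y/2\rfloor+r_i,\qquad\sigma(2i-1,y)\equiv\lfloor(y+b_i)/2\rfloor+r_i\pmod2.$$
The two ends of an edge of type 1–4 have the same label. For type 2, this is the identity $\lfloor(a_i+b_i)/2\rfloor=a_ib_i$. In the last column, the labels do not depend on $(a,b)$.

Place a *sink* $m_e$ on each edge $e$. It is the midpoint if the two labels agree. Otherwise it lies at distance $1/4$ from the end labelled 0. Its position depends only on $e$. The function
$$u(x)=\max_{v\in\mathcal V}\big(\tfrac12\sigma(v)-|x-v|\big)$$
is 1-Lipschitz and equals $\sigma/2$ on $\mathcal V$. At $m_e$, the two ends of $e$ give the same value, which is at least $-1/2$. Every other vertex is at distance at least 1, and gives at most $-1/2$. Hence
$$u(v)-u(m_e)=|v-m_e|\quad\text{for both ends }v\text{ of }e.\tag{12}$$

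**The measures.** Let $P$ consist of $\mathcal V$ and all sinks that occur for some $(a,b)$. For $e=\{v,v'\}$, put $\tau_e=\delta_v+\delta_{v'}-2\delta_{m_e}$, and define
$$\alpha_a=w\Big(3\sum_{p\in P}\delta_p+\sum_{e\in E_a}\tau_e\Big),\qquad\beta_b=w\Big(3\sum_{p\in P}\delta_p-\sum_{e\in E_b}\tau_e\Big).$$
The edges of $E_b$ are disjoint, so both are probability measures whose atoms have mass at least $w$.

Let $\pi_{ab}$ put mass $w$ on $(v,m_e)$ for every $e\in E_a\cup E_b$ and each end $v$ of $e$. Let it also put mass $\beta_b(\{v\})$ on $(v,v)$ for each vertex, and mass $\alpha_a(\{m\})$ on $(m,m)$ for each sink. Its marginals are $\alpha_a$ and $\beta_b$, and (b) holds by inspection.

By (12) and duality, $\pi_{ab}$ is optimal. Its cost is $d=w(|E_a|+|E_b|)$, which proves (a). For (c), take the vertices and sinks along the path from $o$ to $o'$. By (12), the alternating sum equals $u(o)-u(o')=\frac12(a\cdot b\bmod2)$. ∎

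## D Proof of Theorem 3

**Lower bounds.** Let $h=1/\lfloor1/(32\varepsilon)\rfloor$, so that $32\varepsilon\le h\le64\varepsilon$. Partition the cube into $N=h^{-q}$ cells of diameter $\delta=\sqrt q\,h$. Draw independent uniform points $X_i,X_i'$ in cell $i$; here $\mathbb E$ refers to these draws. Put $\hat\lambda=\frac1N\sum_i\delta_{X_i}$.

The balls of radius $h/4$ around the $X_i$ have total volume at most $1/2$. Thus $h/8\le W_1(\hat\lambda,\lambda)\le\delta$, and
$$|\mathcal N(\hat\lambda)-\mathcal N(\lambda)|\ge h/16.\tag{13}$$

Rescale the blocks as in Remark 2, using either the factors of $L$ or those of $\bar L$. In both cases they become nonexpansive. Let $G_t$ be the position maps for the input $\lambda$, and set
$$\nu_t=(G_t)_\sharp\hat\lambda,\qquad e_t=\mathbb EW_1(T_{f_t}\nu_{t-1},\nu_t).$$
We have $\nu_0=\hat\lambda$, and $\nu_T$ is the output for $\lambda$. By the triangle inequality, the rescaled network changes by at most $\sum_te_t$ in expectation between $\lambda$ and $\hat\lambda$.

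Put $Z_i=G_{t-1}(X_i)$, $Z_i'=G_{t-1}(X_i')$ and $S_t(i,j)=|f_t(Z_i,Z_j)-f_t(Z_i,Z_j')|$. The $i$-th atoms of $T_{f_t}\nu_{t-1}$ and $\nu_t$ differ by
$$\frac1N\sum_j\big(f_t(Z_i,Z_j)-\mathbb E_{X_j'}f_t(Z_i,Z_j')\big).$$
Given $X_i$, the term $j=i$ is constant, while the others are centered and independent. Therefore
$$e_t^2\le N^{-3}\sum_{i,j}\mathbb ES_t(i,j)^2.$$

In the normalization by $\bar L$, write $l_t=\mathrm{Lip}_1(f_t)$. Then $S_t\le\delta(1-l_t)\prod_{s<t}l_s$, and these bounds telescope. Thus $\sum_te_t\le\delta/\sqrt N$. With (13), this gives $\bar L\ge\sqrt N/(16\sqrt q)$.

In the normalization by $L$, we have $S_t\le\delta$. Proposition 2 also gives $\sum_t\frac1N\sum_{i\ne j}\mathbb ES_t(i,j)\le\delta$ for each $j$. Hence
$$\sum_te_t^2\le\delta^2(1/N+T/N^2).$$
If $T\le N$, then $\sum_te_t\le\delta\sqrt{2T/N}$, and (13) gives the second bound. If $T>N$, it follows from $L\delta\ge h/16$.

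**Upper bound.** A 1-Lipschitz function $u$ on the cube extends to a 1-Lipschitz function that is $2\pi$-periodic in each variable. Convolve it with a product of Jackson kernels. The result is a 1-Lipschitz trigonometric polynomial of degree at most $J$ in each variable, within $C_q/J$ of $u$. By Parseval's identity, its coefficients satisfy $\sum_j|j|^2|\hat u_j|^2\le1$.

The feature map
$$g(x)=\big(e^{\mathrm i\,j\cdot x}/|j|\big)_{0<|j|_\infty\le J}$$
is $(2J+1)^{q/2}$-Lipschitz. Duality and Cauchy–Schwarz give
$$W_1(\alpha,\beta)\le\Big|\int g\,d(\alpha-\beta)\Big|+2C_q/J.$$
The function $\Phi(z)=\inf_\beta\{\mathcal F(\beta)+|z-\int g\,d\beta|\}$ is 1-Lipschitz and satisfies
$$\mathcal F(\alpha)-2C_q/J\le\Phi\Big(\int g\,d\alpha\Big)\le\mathcal F(\alpha).$$
Take $J=\lceil2C_q/\varepsilon\rceil$, $f_1(x,x')=g(x')$ and $f_2(z,z')=\Phi(z')$. ∎

## E Proof of Proposition 3

Use the measures of Lemma 1, with $k$ now variable. Label particles by $(p,\omega)$, where $\omega$ collects all the noise variables. Couple the two inputs using $\pi_{ab}$ and the same $\omega$. Noise layers then leave $\ell$ unchanged.

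In step (i) of the proof of Theorem 1, the nonnegative function with integral $2D$ is obtained as before. Averaging it over $\omega$ gives (6) and (7), with $\ell,\varphi,\psi$ replaced by their $\omega$-averages.

The difference $\varphi(o)-\varphi(o')$ is an average of inner products between directions and vectors of the form
$$f(x_{s,\omega'},x_{o,\omega})-f(x_{s,\omega'},x_{o',\omega}).$$
These vectors do not depend on $b$. By (1), their norms are at most $|x_{o,\omega}-x_{o',\omega}|\le|o-o'|$. By Lemmas 1(b) and 2, each block contributes at most $Ck^C2^{-k/2}$ to (7). For $T$ blocks,
$$1\le Ck^C\big(T2^{-k/2}+\Delta\big).$$

Approximating $\min_bW_1(\cdot,\beta_b)$ within $\varepsilon$ after rescaling to the unit cube gives $\Delta\le2(2k+2)\varepsilon$. Choose $k=\lfloor\varepsilon^{-c'}\rfloor$, with $c'>0$ small enough that $Ck^C\Delta\le1/2$ for all small $\varepsilon$. Then $T\ge2^{k/2}/(2Ck^C)$, which proves the claim for any $c<c'$. ∎
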